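\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\1}{\mathbf{1}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}
\title[The exact rate in the CLT for incomplete U-statistics]
{The exact rate in the Central Limit Theorem for incomplete U-statistics over triangular arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast a randomly diluted U-statistic of order two approaches the normal law when the kernel, the law of the sample and the sampling probability $p$ all depend on the sample size $n$. Only a finite variance is assumed. Up to a term that accounts for discreteness, we bound the Kolmogorov distance from above by an explicit functional of the kernel. The same functional is a lower bound for all degenerate kernels, for all fixed kernels, and for arbitrary kernels if $p\le n^{-1/2}$. This contains the Central Limit Theorem (CLT) of L\"owe and Terveer and yields necessary and sufficient conditions for polynomial rates. The proofs use a Stein-type expansion and a positivity property of the fourth cumulant.
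\end{abstract}

\maketitle

\section{Introduction}

A U-statistic averages a kernel over all pairs, or tuples, of a sample \cite{Hoe}. Keeping each pair only with probability $p$ makes it cheaper to compute, and turns it into an additive functional of a random graph with labelled vertices. For a fixed kernel, the limit laws of these incomplete U-statistics were found by Janson \cite{Ja}. When the kernel changes with the sample size, even complete degenerate statistics can be asymptotically normal, see \cite{Ha84,JJ,dJ}; for recent work on other limits see \cite{BDMM,BJ}. L\"owe and Terveer \cite{LT} combined dilution with varying kernels. Assuming only second moments, they proved a CLT under three conditions of Lindeberg type and one condition on an iterated kernel. Their theorem gives no rate.

Rates are known for Bernoulli sampling \cite{CK,Le,NZL}, for generalized U-statistics \cite{Zh}, for degenerate statistics with varying kernels \cite{DP19,PS,Do}, and for statistics dominated by their linear part \cite{BJZ,JLWZ}. These are upper bounds, and those that cover degenerate kernels need more than two moments. For sums of independent variables much more is known. Ibragimov \cite{Ib} characterized the polynomial rates, and Hall \cite{Ha82} and Hall and Barbour \cite{HB} showed that truncated second, third and fourth moments determine the order of the error. Wang and Weber \cite{WW} extended this to complete U-statistics with a fixed non-degenerate kernel. On a Wiener chaos the order of the error is given by the third and fourth cumulants \cite{BBNP,NP}.

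In this note we prove a two-sided estimate of this kind in the setting of \cite{LT}. There the linear part need not dominate, so truncated moments and spectral quantities appear together. We treat kernels of order two only.

We now fix the notation. Let $n\ge3$ and let $X_1,\dots,X_n$ be i.i.d.\ with law $\mu$ on some measurable space. Let $Z_{ij}=Z_{ji}$, $i<j$, be i.i.d.\ Bernoulli variables with parameter $p\in(0,1]$, independent of the $X_i$. Let $h$ be a symmetric kernel with
\[
\E h(X_1,X_2)=0\qquad\text{and}\qquad 0<\E h^2(X_1,X_2)<\infty .
\]
All of $\mu$, $p$, $h$ may depend on $n$. We put
\[
W=\frac1\sigma\sum_{i<j}Z_{ij}h(X_i,X_j),\qquad
\Delta_n=\sup_x|\P(W\le x)-\P(\cN\le x)|,
\]
where $\sigma>0$ is chosen such that $\V W=1$, and $\cN$ is standard normal. With $g(x)=\E h(x,X_1)$ let
\[
a(x)=\frac{(n-1)p\,g(x)}{\sigma},\qquad
Y(x,y,z)=\frac{z\,h(x,y)-p\,g(x)-p\,g(y)}{\sigma},
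\]
and $Y_{ij}=Y(X_i,X_j,Z_{ij})$. We call the indices \emph{vertices} and the $Z_{ij}$ \emph{marks}. In all integrals of kernels, vertex variables are integrated against $\nu=n\mu$, while marks are averaged and suppressed. Thus
\[
\int f=n\E f(X_1),\qquad \int F(x,y)\,dy=n\E F(x,X_2,Z_{12}),
\]
and $\iint F=n^2\E F(X_1,X_2,Z_{12})$. The corresponding $L^2$ norms and inner products are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The Hoeffding decomposition, checked in the appendix, reads as follows.

\begin{lem}\label{lem:hoeff}
We have
\begin{equation}\label{eq:W}
W=\sum_i a(X_i)+\sum_{i<j}Y_{ij},\qquad \int a=0,\qquad \int Y(x,y)\,dy=0,
\end{equation}
and $\V W=\|a\|^2+\frac{n-1}{2n}\|Y\|^2$. Moreover, $\sigma^2=\binom n2\bigl(p\,\E h^2+2(n-2)p^2\,\E g^2\bigr)$.
\end{lem}

Next, define
\[
v(x)=\int Y^2(x,y)\,dy,\qquad s=\sqrt{a^2+v},\qquad K(x,y)=\E Y(x,y,Z_{12}).
\]
So $s(x)$ is the typical contribution of a vertex with label $x$, and $1\le\int s^2\le3$. We also write $K$ for the Hilbert--Schmidt operator on $L^2(\nu)$ with kernel $K$, and $K_r$ for the kernel of its $r$-th power. Put
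\[
\Lambda_1=\int\min(s^2,s^4),\quad \Lambda_2=\iint\min(Y^2,Y^4),\quad
\Lambda_3=\tr K^4,\quad \Lambda_4=\|Ka\|^2,
\]
and $\Lambda=\Lambda_1+\dots+\Lambda_4$. A truncated third moment of $W$ is given by
\begin{equation}\label{eq:kappa}
\kappa=\int\frac{a^3+3av}{1+s^2}+\frac12\iint\frac{Y^3}{1+Y^2}+3\langle a,Ka\rangle+\tr K^3 .
\end{equation}
The two quantities that govern $\Delta_n$ are
\begin{align*}
\delta_n&=\Lambda+|\kappa|,\\
\tau_n&=\min\Bigl\{u\ge0:\ \int s^2\1_{\{s>u\}}+\iint Y^2\1_{\{|Y|>u\}}\le\tfrac1{100}\Bigr\}.
\end{align*}
Here $\tau_n$ is the size of the contributions that make up the bulk of the variance. From $1\le\int s^2\le n\tau_n^2+\frac1{100}$ we get $\tau_n\ge\frac12n^{-1/2}$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Our results are the following.

\begin{theorem}\label{theo1}
For all $n$, $\mu$, $p$ and $h$,
\[
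\Delta_n\le C(\delta_n+\tau_n).
\]
\end{theorem}

\begin{theorem}\label{theo2}
For all $n$, $\mu$, $p$ and $h$,
\[
\delta_n\le C\bigl(\Delta_n+n^{-1/2}+\min(\Lambda_1,\Lambda_4)\bigr).
\]
\end{theorem}

We write $A\asymp B$ if $A/B$ is bounded away from $0$ and $\infty$.

\begin{cor}\label{cor:exact}
We have
\[
\Delta_n+\tau_n\asymp\delta_n+\tau_n
\]
in each of the following cases:
\begin{enumerate}
\item the kernel is degenerate, i.e.\ $g=0$, and $p$ is arbitrary;
\item $p\le n^{-1/2}$, and the kernel is arbitrary;
\item $h$ and $\mu$ do not depend on $n$, and $p$ is arbitrary.
\end{enumerate}
The implied constants are absolute in the first two cases, and depend only on $h$ and $\mu$ in the third.
\end{cor}

The hypotheses of \cite[Theorem 1.5]{LT} imply $\delta_n+\tau_n\to0$ (Proposition \ref{prop:LT}), so Theorem \ref{theo1} contains that result. Note that $\tr K^4$ enters $\delta_n$ linearly, whereas the contraction bounds of \cite{DP19} contain its square root. The proofs of both theorems use only \eqref{eq:W} and $\V W=1$, with arbitrary i.i.d.\ marks. Hence they also cover random weights, and sampling probabilities that depend on $X_i$ and $X_j$.

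\begin{rem}
Neither of the two additional terms can be omitted. For $p=1$, $h(x,y)=x+y$ and random signs $X_i$, we have $\delta_n\asymp n^{-1}$ but $\Delta_n\asymp\tau_n\asymp n^{-1/2}$.

For the last term in Theorem \ref{theo2}, let $X_i=(\zeta_i,B_i)$, where $\zeta_i$ is a random sign and $B_i$ is an independent Bernoulli variable with parameter $\beta/n$, $0<\beta\le1/500$. Take $p=1$ and
\[
h(X_1,X_2)=\frac{\zeta_1+\zeta_2}{n-1}-2(\zeta_1B_2+\zeta_2B_1).
\]
Then $\sigma W=\sum_i\zeta_i(1-2\sum_{j\ne i}B_j)$ and $\sigma^2/n\to1+4\beta^2$. So $W$ converges in law to $(1-2\Pi)\cN/\sqrt{1+4\beta^2}$, with $\Pi$ an independent Poisson variable of mean $\beta$. As $|1-2\Pi|=1$ unless $\Pi\ge2$, we get $\limsup\Delta_n\le C\beta^2$. On the other hand, $s^2\to4/(1+4\beta^2)$ on the set $\{B=1\}$, which has $\nu$-measure $\beta$. Off this set $s\le Cn^{-1/2}$, and $|Y|\le Cn^{-1/2}$ everywhere. Thus $\tau_n\to0$, while $\liminf\delta_n\ge\beta$.
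\end{rem}

Section 2 contains an expansion for bounded kernels, on which both theorems rest. We prove Theorem \ref{theo1} in Section 3 and Theorem \ref{theo2} in Section 4. In Section 5 we deduce Corollary \ref{cor:exact}, give conditions that are easier to verify, and characterize the polynomial rates for fixed kernels. The appendix lists the standard inequalities that we use and proves the technical lemmas. Since $\delta_n\le C$ and $\tau_n\ge\frac12n^{-1/2}$, we may and do assume that $n$ is large.

\section{An expansion for bounded kernels}

In this section $W$ is any statistic of the form \eqref{eq:W}, of arbitrary variance, which is \emph{bounded} in the sense that
\[
s\le1,\qquad |Y|\le1,\qquad \int s^2\le4 .
\]
Let $\kappa^0$ be the expression \eqref{eq:kappa} without the two denominators $1+s^2$ and $1+Y^2$.

Let $R$ be a set of at most eight vertices. We write $\E_R$ for the expectation given $\cF_R=\sigma(X_i,Z_{ij}:i,j\in R)$. The variables $\xi_j=(X_j,(Z_{ij})_{i\in R})$, $j\notin R$, are i.i.d.\ and independent of $\cF_R$. By a \emph{polynomial} we mean a sum of functions of at most four of the $\xi_j$; these functions may depend on $\cF_R$. For $u\in[0,1]^n$ with $u_j=1$ for $j\notin R$, put
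\[
W^u=\sum_iu_ia(X_i)+\sum_{i<j}u_iu_jY_{ij}.
\]
For a smooth function $\phi$ whose derivatives grow at most polynomially, let $[\phi]$ be the smallest constant such that almost surely
\begin{equation}\label{eq:semi}
\bigl|\E_R[P\,\phi^{(r)}(W^u)]\bigr|\le[\phi]\,(\E_RP^2)^{1/2}
\end{equation}
for all such $R$ and $u$, all polynomials $P$, and $0\le r\le6$. The absolute value stays outside the expectation so that we can later exploit the oscillation of $\phi(x)=e^{\ii tx}$.

\begin{prop}\label{prop:exp}
If $W$ is bounded, then
\[
\Bigl|\E[W\phi(W)]-\V W\;\E\phi'(W)-\frac{\kappa^0}2\,\E\phi''(W)\Bigr|\le C(\Lambda+n^{-1/2})[\phi].
\]
\end{prop}

All remainders will be estimated by a substitute for H\"older's inequality. Call $P=b+\sum_{j\notin R}f(\xi_j)$ \emph{linear} if $\E_Rf(\xi_j)=0$, and set
\[
|P|_q=|b|+\|f\|_2+\|f\|_q,\qquad\text{where }\|f\|_q^q=n\E_R|f(\xi_j)|^q .
\]

\begin{lem}\label{lem:holder}
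Let $|R|\le6$ and $r\le6$, let $P_1,\dots,P_k$ be linear, and let $q_l\in\{2,4\}$ satisfy $\sum_l1/q_l\le1$. Then
\[
\bigl|\E_R[P_1\cdots P_k\,\phi^{(r)}(W^u)]\bigr|\le C[\phi]\prod_l|P_l|_{q_l}.
\]
\end{lem}

\begin{proof}
By multilinearity we may assume that the constant terms vanish. Multiply out the sums and group the terms according to which summation indices coincide. At most two indices are repeated. Fix them and add them to $R$. The sum over the other indices is then a polynomial with conditional $L^2$ norm at most $C\prod\|f_l\|_2$, the product running over the unrepeated factors, and we apply \eqref{eq:semi}.

It remains to sum over the repeated indices. An index shared by the factors $l\in B$, $|B|\ge2$, contributes at most $n\E_R\prod_{l\in B}|f_l(\xi_j)|$. Choose $p_l\in[2,q_l]$ with $\sum_{l\in B}1/p_l=1$. Then this contribution is at most $\prod_{l\in B}\|f_l\|_{p_l}$, and $\|f_l\|_{p_l}\le\|f_l\|_2+\|f_l\|_{q_l}$.
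\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exp}]
Let $[\phi]=1$ and $\gamma=\Lambda+n^{-1/2}$. Put
\[
\rho(x)=s^2(x)+\Bigl(\int Y^4(x,y)\,dy\Bigr)^{1/2}.
\]
Each of $\|\rho\|$, $\|Ka\|$, $\|K_2\|$ and $\|K\|_{\rm op}^2$ is $O(\sqrt\gamma)$.

Below, $V$ is a statistic obtained from $W$ by deleting some vertices, and $\psi$ is a derivative of $\phi$. If we delete one more vertex $j$, we write $V=V'+D$, where $D=a(X_j)+\sum_kY_{jk}$ and $k$ runs over the vertices of $V'$. We expand $\psi(V'+D)$ around $V'$ by Taylor's formula with integral remainder. Since $V'+tD$ is of the form $W^u$ for $0\le t\le1$, Lemma \ref{lem:holder} applies to the remainder, with
\[
|D|_2\le Cs(X_j),\qquad |D|_4^2\le C\rho(X_j).
\]
We never delete more than five vertices or use more than six derivatives. The sums
\[
L(f)=\sum_kf(X_k),\qquad Q(F)=\sum_{k\ne l}F(X_k,X_l)
\]
run over the vertices of the statistic that appears in the same expectation. The letter $\vartheta$ stands for factors $1+O(1/n)$. Deleting a vertex changes $\E\psi(V)$ by $O(\E s(X_1))$, so that $\E\psi(V)=\E\psi(W)+O(n^{-1/2})$.

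\emph{Step 1: linear weights.} By exchangeability, $\E[L(f)\psi(V)]=\vartheta n\E[f(X_j)\psi(V'+D)]$. Expanding with a remainder of first and of second order gives
\begin{align}
\E[L(f)\psi(V)]&=\vartheta\,\E\psi(V')\int f+O\Bigl(\int|f|s\Bigr),\label{eq:E0}\\
\E[L(f)\psi(V)]&=\vartheta\,\E\psi(V')\int f+\vartheta\,\E\bigl[(\langle f,a\rangle+L(Kf))\psi'(V')\bigr]+O\Bigl(\int|f|s^2\Bigr).\label{eq:E1}
\end{align}
Suppose that $\|f\|=O(\sqrt\gamma)$ and $\int f=O(1)$. Apply \eqref{eq:E1} to $f$ and then to the centered function $Kf$. Both remainders are $O(\gamma)$, and so are $\langle Kf,a\rangle=\langle f,Ka\rangle$ and $\|K^2f\|$. Hence
\begin{equation}\label{eq:lin}
\E[L(f)\psi(V)]=\E\psi(W)\int f+\langle f,a\rangle\,\E\psi'(W)+O(\gamma).
\end{equation}

\emph{Step 2: quadratic weights.} For $r=2,3$ we expand
\[
\E[Q(K_r)\psi(V)]=\vartheta n\,\E\Bigl[\sum_{k\ne j}K_r(X_j,X_k)\,\psi(V'+D)\Bigr].
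\]
The term of order zero vanishes, since $K_r$ is centered in each argument. By Lemma \ref{lem:holder} with exponents $(2,4,4)$, the second-order remainder is at most $C\int\|K_r(x,\cdot)\|\rho(x)\,dx=O(\gamma)$. The term of order one is
\[
\vartheta\,\E\bigl[\bigl(L(K^ra)+L(d_r)+Q(K_{r+1})\bigr)\psi'(V')\bigr],\qquad d_r(x)=\int K_r(x,y)K(x,y)\,dy .
\]
By \eqref{eq:lin}, $L(K^ra)$ contributes $O(\gamma)$, because $|\langle K^ra,a\rangle|\le C\|Ka\|^2$. For $L(d_r)$ we use \eqref{eq:E0}, together with $\int d_r=\tr K^{r+1}$ and $|d_r(x)|\le\|K_r(x,\cdot)\|s(x)$. This gives
\[
\E[Q(K_r)\psi(V)]=\tr K^{r+1}\,\E\psi'(W)+\vartheta\,\E[Q(K_{r+1})\psi'(V')]+O(\gamma).
\]
Finally, $\E Q(K_4)^2\le2\tr K^8\le2\gamma^2$. So the cases $r=2,3$ and \eqref{eq:semi} yield
\begin{equation}\label{eq:quad}
\E[Q(K_2)\psi(V)]=\tr K^3\,\E\psi'(W)+O(\gamma).
\end{equation}

\emph{Step 3: cubic weights.} Let $V$ be $W$ without the vertex $1$, let $S=\sum_{j>1}Y_{1j}$, and write $\E_x$ for the expectation given $X_1=x$. For $k=1,2,3$ put $m_k(x)=\E_x[S^k\psi(V)]$. Deleting the vertex $2$ and writing $S=S'+Y_{12}$, we have
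\[
m_k(x)=\vartheta n\,\E_x\bigl[Y_{12}(S'+Y_{12})^{k-1}\psi(V'+D)\bigr].
\]
We sort the terms by the power of $Y_{12}$.

In the term with the first power, the order zero of the expansion of $\psi$ vanishes. The order one equals
\[
\vartheta\,\E_x\bigl[(S')^{k-1}\bigl(Ka(x)+L(K_2(x,\cdot))\bigr)\psi'(V')\bigr].
\]
We bound this expression and the second-order remainder by Lemma \ref{lem:holder}. For $k=1,2,3$ the whole term is then $O(w(x))$, $O(s(x)w(x))$ and $O(\rho(x)w(x))$, respectively, where
\[
w(x)=|Ka(x)|+\|K_2(x,\cdot)\|+\int|Y(x,y)|\rho(y)\,dy,\qquad \|w\|=O(\sqrt\gamma).
\]
In particular $m_1=O(w)$, and the same holds with $S',V'$ in place of $S,V$.

The term with the second power, present for $k=2,3$, equals
\[
\vartheta(k-1)v(x)\,\E_x[(S')^{k-2}\psi(V')]+O\Bigl(s(x)^{k-2}\int Y^2(x,y)s(y)\,dy\Bigr).
\]
For $k=3$ its main part is $O(v(x)w(x))$. The term with the third power equals
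\[
\vartheta\,\E\psi(V')\int Y^3(x,y)\,dy+O\Bigl(\int|Y(x,y)|^3s(y)\,dy\Bigr).
\]
By Cauchy--Schwarz, $\int\rho w$, $\iint s(x)Y^2s(y)$ and $\iint|Y|^3s(y)$ are all $O(\gamma)$. Therefore
\begin{equation}\label{eq:cub}
\begin{gathered}
\int a^2m_1=O(\gamma),\qquad \int a\,m_2=\E\psi(W)\int av+O(\gamma),\\
\int m_3=\E\psi(W)\iint Y^3+O(\gamma).
\end{gathered}
\end{equation}

\emph{Step 4: conclusion.} With $V$ and $S$ as in Step 3, put $U=a(X_1)+S/2$ and $D=a(X_1)+S$. By exchangeability, $\E[W\phi(W)]=n\E[U\phi(V+D)]$. Since $\E[U\phi(V)]=0$,
\[
\E[W\phi(W)]=n\E[UD\phi'(V)]+\frac n2\E[UD^2\phi''(V)]+O\Bigl(\int\rho^2\Bigr).
\]
Integrating $nUD$ over $X_1$ and the $Z_{1j}$ gives $\|a\|^2+L(\frac32Ka+\frac12v)+\frac12Q(K_2)$. By \eqref{eq:lin} and \eqref{eq:quad}, the first term on the right is
\[
\V W\;\E\phi'(W)+\frac12\Bigl(3\langle a,Ka\rangle+\int av+\tr K^3\Bigr)\E\phi''(W)+O(\gamma).
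\]
Moreover $UD^2=a^3+\frac52a^2S+2aS^2+\frac12S^3$, with $a=a(X_1)$. By \eqref{eq:cub}, the second term is
\[
\frac12\Bigl(\int a^3+2\int av+\frac12\iint Y^3\Bigr)\E\phi''(W)+O(\gamma).
\]
The two brackets add up to $\kappa^0$.
\end{proof}

\section{Proof of Theorem \ref{theo1}}

We return to a general $W$ with $\V W=1$ and reduce it to a bounded statistic. For $M>0$ let $G=\{s\le M\}$ and
\begin{gather*}
\hat a=a\1_G,\qquad \hat Y(x,y)=Y(x,y)\,\1_G(x)\1_G(y)\1_{\{|Y|\le100M\}},\\
\hat W_M=\sum_i\hat a(X_i)+\sum_{i<j}\hat Y_{ij},\qquad
\lambda_M=\int_{G^c}s^2+\iint_{G\times G}Y^2\1_{\{|Y|>100M\}} .
\end{gather*}
Then $\lambda_M\le3$ and $\lambda_M\le\max(1,M^{-2})\Lambda$. Let $B_M$ be the union of all the events $\{X_i\notin G\}$ and $\{X_i,X_j\in G,\ |Y_{ij}|>100M\}$. Their probabilities add up to at most $\lambda_M/M^2$. The event $B_M$ decreases in $M$, and $W=\hat W_M$ outside $B_M$.

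From now on, $C_M$ denotes constants bounded by $C(M+1/M)^C$. The next lemma is proved in the appendix.

\begin{lem}\label{lem:trunc}
Let $\lambda_M\le M^2$. Then $\hat W_M=m+\bar W$, where $m$ is a constant and $\bar W$ is of the form \eqref{eq:W}. If bars denote the quantities belonging to $\bar W$, then:
\begin{enumerate}
\item $\bar s\le CM$, $|\bar Y|\le CM$, and $\|a-\bar a\|+\|Y-\bar Y\|\le C\lambda_M^{1/2}$;
\item $|\bar\Lambda_k^{1/2}-\Lambda_k^{1/2}|\le C\lambda_M^{1/2}$ for $k=1,\dots,4$;
\item $|m|+|\V\bar W-1|\le C_M\lambda_M$ and $|\bar\kappa^0-\kappa|\le C_M\Lambda$;
\item if $M\ge100$, then $1-\E\hat W_M^2\ge\lambda_M/4$.
\end{enumerate}
\end{lem}

The main step is a bound for Fourier transforms with polynomial weights. Conditioning on all but a small block of the sample is a standard device in this context, see \cite{BGZ}. So is the random choice between two copies of each observation, cf.\ \cite{BG}.

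\begin{prop}\label{prop:decay}
There are absolute constants $\eta,\eps_0,c>0$ with the following property. If $\eps:=\delta_n+\tau_n\le\eps_0$, then the statistic $\bar W$ obtained with $M=\eta$ is bounded, and for this statistic
\[
[e^{\ii t\,\cdot}]\le C\qquad\text{whenever }|t|\le c/\eps .
\]
\end{prop}

\begin{proof}
We choose $\eta$ small, and then $\eps_0$ so small that $\lambda_\eta\le\eta^2$. By Lemma \ref{lem:trunc}, $\bar W$ is then bounded. Fix $R$, $u$ and the variables generating $\cF_R$, and drop the conditioning from the notation. Let $P$ be a polynomial with $\E P^2=1$. It suffices to prove
\begin{equation}\label{eq:decay}
\bigl|\E[Pe^{\ii t\bar W^u}]\bigr|\le Ct^{-6}\qquad\text{for }t_0\le t\le c/\eps,
\end{equation}
where $t_0$ is a large constant. In this range $t\le\sqrt n$. We have
\[
\bar W^u=\text{const}+\sum_{j\notin R}a^*(\xi_j)+\sum_{j<k,\ j,k\notin R}\bar Y_{jk},
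\]
where $a^*(\xi_j)=\bar a(X_j)+\sum_{i\in R}u_i\bar Y_{ij}$ is centered and $\|a^*-a\|\le C\eta$.

\emph{Step 1: reduction to random signs.} Give each vertex $j\notin R$ two independent copies $j^+$ and $j^-$, with independent marks between all copies. We call these data the \emph{table}. Independent random signs $\zeta_j$ select one copy of each vertex, and the selected data have the original law. Given the table, $\bar W^u$ and $P$ are polynomials in the signs, of degrees at most $2$ and $4$.

Fix $24$ disjoint blocks of $\lceil nt^{-3/2}\rceil\le2nt^{-3/2}$ vertices outside $R$. For a block $I$ let $J$ be the complement of $I\cup R$, so that $|J|\ge n/2$. As a function of the signs in $I$,
\[
\bar W^u=\text{const}+\sum_{i\in I}\ell_i\zeta_i+N_I,\qquad N_I=\sum_{i<j,\ i,j\in I}\bar Y_{ij}.
\]
Here $\ell_i=\frac12(A_{i^+}-A_{i^-})$ and $A_{i^\pm}=a^*(\xi_{i^\pm})+\sum_{j\in J}\bar Y_{i^\pm j}$, where $j$ stands for its selected copy.

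Call $I$ good if $\E[N_I^2\mid\text{table}]\le t^{-5/2}$. Since $\E N_I^2\le Ct^{-3}$, a block fails to be good with probability at most $Ct^{-1/2}$, independently of the other blocks. So the probability that no block is good is at most $Ct^{-12}$.

Let $I$ be good, and let $\E^I$ denote the average over the signs in $I$. By Bonami's inequality \eqref{eq:bonami}, replacing $e^{\ii tN_I}$ by its Taylor polynomial of degree $23$ changes $\E^I[Pe^{\ii t\bar W^u}]$ by at most $Ct^{-6}(\E^IP^2)^{1/2}$. The product of $P$ with this Taylor polynomial has degree at most $50$ in the signs, and $L^2$ norm at most $C(\E^IP^2)^{1/2}$. The part of degree at most $50$ of
\[
e^{\ii t\sum_{i\in I}\ell_i\zeta_i}=\prod_{i\in I}(\cos t\ell_i+\ii\zeta_i\sin t\ell_i)
\]
has squared $L^2$ norm at most $2^{50}\Pi_I$, where $\Pi_I=\prod_{i\in I}(1-\frac12\sin^2t\ell_i)$. Using the first good block and Cauchy--Schwarz, we obtain
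\[
\bigl|\E[Pe^{\ii t\bar W^u}]\bigr|\le Ct^{-6}+C\sum_I(\E\Pi_I)^{1/2}.
\]
Given the selected labels $X_J=(X_j)_{j\in J}$, the $\ell_i$ are i.i.d. Let $\ell=\ell_i$ be one of them and put
\[
\chi(y)=t^{-2}\sin^2ty,\qquad \Psi=n\E[\chi(\ell)\mid X_J].
\]
Then $\E\Pi_I\le\E\exp(-t^{1/2}\Psi/2)$. Hence \eqref{eq:decay} follows once we show that
\begin{equation}\label{eq:Psi}
\P(\Psi<c_0)\le C\eps^{12}
\end{equation}
for some absolute constant $c_0>0$.

\emph{Step 2: the mean of $\Psi$.} Let $\ell^0$ be defined like $\ell$, but with the original kernels $a$ and $Y$. Let $\ell^1$ be defined in the same way from $a\1_{\{s\le\tau_n\}}$ and from $\1_{\{s(x)\le\tau_n\}}Y\1_{\{|Y|\le\tau_n\}}$, the latter centered given its first argument $x=X_{i^\pm}$. By orthogonality, the definition of $\tau_n$ and Lemma \ref{lem:trunc},
\[
n\E(\ell^0)^2\ge\tfrac12,\qquad n\E(\ell^0-\ell^1)^2\le\tfrac1{100},\qquad n\E(\ell-\ell^0)^2\le C\eta^2\le\tfrac1{100}.
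\]
Given $X_{i^+}$, the sum over $j$ in the copy $i^+$ has independent centered terms, and likewise for $i^-$. This gives $n\E(\ell^1)^4\le C\tau_n^2$. The sine is $1$-Lipschitz and $|\sin y-y|\le y^2$. So, for $c$ small,
\[
(\E\Psi)^{1/2}\ge 2^{-1/2}-\tfrac3{10}-Ct\tau_n\ge\tfrac3{10}.
\]
Also $\Psi\le n\E[A_{i^+}^2\mid X_J]$, so $\E\Psi^2\le C$ by Lemma \ref{lem:moments}. The Paley--Zygmund inequality now shows that $\E\min(\Psi,1)\ge2c_0$, with $c_0>0$ independent of $\eta$.

\emph{Step 3: concentration.} For $j\in J$, define $\ell^{(j)}$ and $\Psi_j$ by omitting the vertex $j$. By the triangle inequality, $|\Psi^{1/2}-\Psi_j^{1/2}|\le\bar v(X_j)^{1/2}\le C\eta\le1$. Hence
\[
D_j=\min(\Psi,1)-\min(\Psi_j,1)
\]
is bounded by $C\eta$ in absolute value, and vanishes if $\Psi_j>4$.

We have $|\chi''|\le2$ and $(\chi')^2\le4\chi$, and $\chi'$ is odd. Taylor's formula and the symmetry between $i^+$ and $i^-$ therefore give
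\[
|\Psi-\Psi_j-\bar Kf_j(X_j)|\le\bar v(X_j),\qquad
f_j(x)=\E[\chi'(\ell^{(j)})\mid X_{i^+}=x,\ X_{J\setminus\{j\}}],
\]
with $\|f_j\|^2\le4\Psi_j$. Consequently,
\[
\E[D_j^2\mid X_{J\setminus\{j\}}]\le\frac Cn\Bigl(\|\bar K\|_{\rm op}^2+\int\bar v^2\Bigr)\le\frac{C_\eta\,\eps^{1/2}}n .
\]
So the Doob martingale of $\min(\Psi,1)$ along $(X_j)_{j\in J}$ has increments bounded by $C\eta$, and its conditional variances add up to at most $C_\eta\eps^{1/2}$. Freedman's inequality \eqref{eq:freedman} yields
\[
\P(\Psi<c_0)\le(C_\eta\eps^{1/2})^{c_0/(C\eta)} .
\]
We fix $\eta$ so small that the exponent is at least $24$. This proves \eqref{eq:Psi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo1}]
We follow Tikhomirov's method \cite{Ti}. We may assume that $\eps=\delta_n+\tau_n$ is small. Take $\bar W$ from Proposition \ref{prop:decay} and put $\varphi(t)=\E e^{\ii t\bar W}$. By Lemma \ref{lem:trunc}, each of $\bar\Lambda$, $\bar\kappa^0$ and $\V\bar W-1$ is $O(\eps)$. So Propositions \ref{prop:exp} and \ref{prop:decay} give $|\varphi'(t)+t\varphi(t)|\le C\eps$ for $|t|\le c/\eps$. In this range,
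\[
|\varphi(t)-e^{-t^2/2}|\le C\eps\int_0^{|t|}e^{(y^2-t^2)/2}\,dy\le C\eps\min(|t|,|t|^{-1}).
\]
By Esseen's inequality \eqref{eq:esseen}, the Kolmogorov distance between $\bar W$ and $\cN$ is at most $C\eps$. Finally, $W=m+\bar W$ outside $B_\eta$, and $|m|+\P(B_\eta)\le C\eps$.
\end{proof}

\section{Proof of Theorem \ref{theo2}}

We first show that the fourth cumulant $\kappa_4(W)=\E W^4-3(\V W)^2$ dominates $\Lambda$, up to one cross term. On a single Poisson chaos, positivity of this kind is known \cite{DP18}; here a linear part is present as well.

\begin{lem}\label{lem:k4}
Let $W$ be of the form \eqref{eq:W}, with $s\le CM$, $|Y|\le CM$ and $\int s^2\le C$. Then
\[
\Lambda\le C\kappa_4(W)+C_M\bigl(\min(\Lambda_1,\Lambda_4)+n^{-1}\bigr).
\]
\end{lem}

\begin{proof}
Multiply out $W^4$. A product of four summands has mean zero unless each of its vertices occurs at least twice. The disconnected configurations contribute $3(\V W)^2+O(1/n)$. Put $\alpha(x,y)=a(x)+a(y)$. Listing the connected configurations by their number of factors $Y$, we obtain, up to an error of at most $C_M/n$,
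\begin{align*}
\kappa_4(W)={}&\int a^4+12\langle a^2,Ka\rangle+\Bigl(3\iint\alpha^2Y^2+12\|Ka\|^2\Bigr)\\
&+\Bigl(2\iint\alpha Y^3+6\iint\alpha YK_2+12\langle v,Ka\rangle\Bigr)\\
&+\Bigl(\frac12\iint Y^4+3\int v^2+6\iint Y^2K_2+3\tr K^4\Bigr).
\end{align*}
The first bracket comes from a double edge and a path. The second comes from a triple edge, a triangle, and a double edge with a pendant edge. The third comes from a fourfold edge, two adjacent double edges, a triangle with one double edge, and a four-cycle. With $F=\alpha Y+K_2$, the right-hand side equals
\begin{multline*}
\int a^4+\iint\Bigl(\frac12Y^4+2Y^2F+3F^2\Bigr)+\Bigl(3\int v^2+4\iint Y^2K_2\Bigr)\\
+12\Lambda_4+12\langle s^2,Ka\rangle .
\end{multline*}
The second integrand is at least $\frac18(Y^4+F^2)$. The next bracket is at least $\int v^2$, because
\[
3\int v^2+6\iint Y^2K_2=n^3\,\E(Y_{12}Y_{13}+Y_{12}Y_{23}+Y_{13}Y_{23})^2\ge0 .
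\]
Moreover $\Lambda_3=\|K_2\|^2\le2\|F\|^2+8\int a^2v$. Hence
\[
\kappa_4(W)\ge c\Bigl(\int s^4+\iint Y^4+\Lambda_3+\Lambda_4\Bigr)-12\Bigl(\Lambda_4\int s^4\Bigr)^{1/2}-\frac{C_M}n .
\]
Now use $12\sqrt{xy}\le\frac c2\max(x,y)+C\min(x,y)$ and $\Lambda_1\le\int s^4\le C_M\Lambda_1$.
\end{proof}

Since $W$ need not have a fourth moment, we will apply Lemma \ref{lem:k4} after truncation at a high level $M$. For the rest of this section let $\V W=1$ and
\[
\gamma=\Lambda+n^{-1/2},\qquad \eps=\delta_n+n^{-1/2},\qquad
\|\psi\|_{(q)}=\max_{r\le7}\,\sup_x\frac{|\psi^{(r)}(x)|}{(1+|x|)^q}.
\]
Fix a smooth function $\omega$ with values in $[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Lemma \ref{lem:trunc} applies to every $M\ge2$.

\begin{lem}\label{lem:test}
For $M\ge2$, $q\ge0$ and smooth $\psi$,
\[
|\E\psi(\hat W_M)-\E\psi(\cN)|\le C(q)\,M^{C+q}\,\eps\,\|\psi\|_{(q)} .
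\]
For $M=2$ we also have $|\E\bar W^3-\kappa|\le C\gamma$.
\end{lem}

\begin{proof}
The statistic $\bar W/(CM)$ is bounded for a suitable $C$. We apply Proposition \ref{prop:exp} to it, and estimate the seminorm by Cauchy--Schwarz and Lemma \ref{lem:moments}. If $|\phi^{(r)}(x)|\le(1+|x|)^q$ for $r\le6$, this gives
\[
\Bigl|\E[\bar W\phi(\hat W_M)]-\V\bar W\;\E\phi'(\hat W_M)-\frac{\bar\kappa^0}2\E\phi''(\hat W_M)\Bigr|\le C(q)M^{C+q}\gamma .
\]
Taking a multiple of $(x-m)^2$ for $\phi$ proves the second claim. By Lemma \ref{lem:trunc}(3), we also get $|\E[\hat W_M\phi(\hat W_M)-\phi'(\hat W_M)]|\le C(q)M^{C+q}\eps$. Stein's equation $x\phi(x)-\phi'(x)=\psi(x)-\E\psi(\cN)$ is solved by
\[
\phi(x)=\int_0^1\E\psi'\bigl(tx+\sqrt{1-t^2}\,\cN\bigr)\,dt,
\]
and this solution satisfies $|\phi^{(r)}(x)|\le C(q)\|\psi\|_{(q)}(1+|x|)^q$ for $r\le6$.
\end{proof}

The next lemma shows that large contributions cannot be hidden: unless $\Delta_n$ is comparable to $\eps$, their variance is a rapidly decreasing fraction of $\eps$.

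\begin{lem}\label{lem:tail}
For $M\ge100$ and $q\ge0$,
\[
\lambda_M\le CM^2\Delta_n+C(q)M^{-q}\eps .
\]
\end{lem}

\begin{proof}
Let $\psi(x)=x^2(1-\omega(4x/M))$, so that $\psi\ge0$ and $\|\psi\|_{(q+2)}\le C(q)M^{-q}$. Since $\E W^2=\E\cN^2$, integration by parts gives $|\E\psi(W)-\E\psi(\cN)|\le CM^2\Delta_n$.

Each of the events that make up $B_2$ lies in some $\cF_R$ with $|R|\le2$. So the union bound and Lemma \ref{lem:moments} show that $\E[(1+|\hat W_2|)^{q+2}\1_{B_2}]\le C(q)\lambda_2$. Together with Lemma \ref{lem:test} at level $2$, this yields
\begin{align*}
\E[\psi(W)\1_{B_2}]&=\E\psi(W)-\E\psi(\hat W_2)+\E[\psi(\hat W_2)\1_{B_2}]\\
&\le CM^2\Delta_n+C(q)M^{-q}\eps .
\end{align*}
On the other hand, by Lemma \ref{lem:trunc}(4) and $B_M\subset B_2$,
\[
\frac{\lambda_M}4\le\E W^2-\E\hat W_M^2\le\E[W^2\1_{B_M}]\le\frac{M^2}{16}\P(B_M)+\E[\psi(W)\1_{B_2}].
\]
The claim follows from $M^2\P(B_M)\le\lambda_M$.
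\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}]
Let $M\ge2$, $b\ge1$ and $k\in\{3,4\}$, and split
\[
x^k=x^k\omega(x/b)+x^k(1-\omega(x/b)).
\]
The means of the first part at $\hat W_M$ and at $\cN$ differ by at most $Cb^4(\Delta_n+\P(B_M))$. The second part has $\|\cdot\|_{(5)}\le C/b$, so Lemma \ref{lem:test} applies to it. By Lemmas \ref{lem:trunc}(3) and \ref{lem:moments}, passing from the moments of $\hat W_M$ to the cumulants of $\bar W$ costs at most $C_M\lambda_M$. Thus
\begin{equation}\label{eq:cum}
|\E\bar W^3|+|\kappa_4(\bar W)|\le C_M\bigl(b^4(\Delta_n+\lambda_M)+\eps/b\bigr).
\end{equation}

First take $M=2$, and let $b$ be a large constant. By \eqref{eq:cum} and Lemma \ref{lem:test}, $|\kappa|\le\eps/2+C(\Delta_n+\gamma)$. Since $\eps=\gamma+|\kappa|$, we conclude that
\begin{equation}\label{eq:odd}
\eps\le C(\Delta_n+\Lambda+n^{-1/2}).
\end{equation}

Now let $M\ge100$ and put $\Theta=\Delta_n+n^{-1/2}+\min(\Lambda_1,\Lambda_4)$. We apply Lemma \ref{lem:k4} to $\bar W$ and return to $W$ by Lemma \ref{lem:trunc}(2). With \eqref{eq:cum} this gives
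\[
\Lambda\le M^{d}\bigl(b^4(\Theta+\lambda_M)+\eps/b\bigr)
\]
for some absolute constant $d$. Choose $b=M^{d+1}$, and use Lemma \ref{lem:tail} with $q=5d+5$. We obtain
\[
\Lambda\le CM^{5d+6}\,\Theta+C\eps/M .
\]
Insert this into \eqref{eq:odd} and let $M$ be a sufficiently large constant. Then $\eps\le C\Theta$, as claimed.
\end{proof}

\section{Alternative conditions for the CLT and its rate}

Let $\tilde h(x,y)=h(x,y)-g(x)-g(y)$, and let $T$ and $\tilde T$ be the operators on $L^2(\mu)$ with kernels $h$ and $\tilde h$. Then $\tilde T$ is the compression of $T$ to the centered functions, and $K=(np/\sigma)\tilde T$. Since $\sigma^2\ge\binom n2p\,\E h^2$,
\begin{equation}\label{eq:Kp}
\Lambda_4\le\|K\|_{\rm op}^2\le\frac{n^2p^2\,\E h^2}{\sigma^2}\le3p .
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
By the two theorems it suffices to check that $\Lambda_4=O(n^{-1/2})$. If $g=0$, then $\Lambda_4=0$. If $p\le n^{-1/2}$, we use \eqref{eq:Kp}. If $h$ and $\mu$ are fixed and $g\ne0$, then $\sigma^2\ge n(n-1)^2p^2\E g^2$, and \eqref{eq:Kp} gives $\Lambda_4\le\|K\|_{\rm op}^2=O(1/n)$.
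\end{proof}

Ignoring the cancellations in $\kappa$ leads to a Berry--Esseen bound in terms of
\[
\cL=\int\min(s^2,s^3)+\iint\min(Y^2,|Y|^3).
\]

\begin{prop}\label{prop:BE}
If $\cL\le\frac1{100}$, then $\delta_n+\tau_n\le C(\cL+\|K\|_{\rm op})$. In all cases,
\[
\Delta_n\le C(\cL+\|K\|_{\rm op})\le C(\cL+\sqrt p).
\]
\end{prop}

\begin{proof}
The terms of $\delta_n$ that contain $K$ are at most $C\|K\|_{\rm op}$, and the others are at most $C\cL$. For $u\le1$, the expression in the definition of $\tau_n$ is at most $\cL/u$. Hence $\tau_n\le100\cL$ if $\cL\le\frac1{100}$. Now use Theorem \ref{theo1} and \eqref{eq:Kp}. For larger $\cL$ the bound on $\Delta_n$ is trivial.
\end{proof}

We can now compare with \cite{LT}. Put $\theta^2=np^2\E g^2+\frac p2\E h^2$, $\tilde H(x)=\E\tilde h^2(x,X_1)$ and $N=\sum_{j>1}Z_{1j}$. In our notation, \cite[Theorem 1.5]{LT} states that $\Delta_n\to0$ if $np\to\infty$ and, for all $u>0$,
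\begin{align}
(n\theta^2)^{-1}\,\E\bigl[N^2g^2(X_1)\1_{\{N|g(X_1)|\ge un\theta\}}\bigr]&\to0,\tag{C1}\label{C1}\\
p\theta^{-2}\,\E\bigl[\tilde h^2\1_{\{|\tilde h|\ge un\theta\}}\bigr]&\to0,\tag{C2}\label{C2}\\
p\theta^{-2}\,\E\bigl[\tilde H\1_{\{\tilde H\ge un\theta^2/p\}}\bigr]&\to0,\tag{C3}\label{C3}\\
p^2\theta^{-4}\tr T^4&\to0.\tag{C4}\label{C4}
\end{align}

\begin{prop}\label{prop:LT}
These hypotheses imply $\delta_n+\tau_n\to0$. Moreover, \eqref{C4} may be replaced by the weaker condition $p^4\theta^{-4}\tr T^4\to0$, which holds whenever $p\to0$.
\end{prop}

\begin{proof}
We have $\sigma/(n\theta)\to1$, so $\|K\|_{\rm op}^4\le Cp^4\theta^{-4}\tr T^4\le Cp^2$. By Proposition \ref{prop:BE}, it remains to show that $\cL\to0$. The kernel $z\tilde h/\sigma$ differs from $Y$ by $O((np)^{-1/2})$ in norm, so by Lemma \ref{lem:lip} we may use it in place of $Y$. Then \eqref{C2} and \eqref{C3} say that $\iint Y^2\1_{\{|Y|>u\}}\to0$ and $\int v\1_{\{v>u\}}\to0$ for all $u>0$. As $N$ is independent of $X_1$ and $\P(N\ge np/2)\to1$, \eqref{C1} gives $\int a^2\1_{\{|a|>u\}}\to0$. These three relations imply $\cL\to0$.
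\end{proof}

Finally, we obtain an analogue of Ibragimov's theorem. Let $H(x)=\E h^2(x,X_1)$, and write $f\in L^{q,\infty}$ if $\P(|f|>u)=O(u^{-q})$ as $u\to\infty$.

\begin{prop}\label{prop:fixed}
Let $h$ and $\mu$ be fixed. If $np\ge1$, then
\[
\Delta_n+n^{-1/2}\asymp\delta_n+n^{-1/2}.
\]
For $p=n^{-\alpha}$ with $0<\alpha<1$, the following holds.
\begin{enumerate}
\item Let $g=0$ and $0<r\le\frac12$. Then $\Delta_n=O(n^{-r})$ if and only if
\[
H\in L^{1+r,\infty},\qquad h\in L^{2+2r/(2-\alpha),\infty},\qquad
r\le\begin{cases}3\alpha/2&\text{if }\tr T^3\ne0,\\ 2\alpha&\text{if }\tr T^3=0.\end{cases}
\]
\item Let $g\ne0$, $0<r<\frac12$ and $r'=\max(r+\alpha-1,0)$. Then $\Delta_n=O(n^{-r})$ if and only if
\[
g\in L^{2+2r,\infty},\qquad H\in L^{1+r'/(2-\alpha),\infty},\qquad h\in L^{2+2r'/(3-2\alpha),\infty}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
Here the implied constants depend on $h$ and $\mu$. We have $s^2=O((1+H)/n)$, $n\le n^2p=O(\sigma^2)$ and $\|Y-zh/\sigma\|^2=O(1/n)$. Since $H$ and $h^2$ are integrable, $\tau_n=O(n^{-1/2})$. The first claim now follows from Corollary \ref{cor:exact}.

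We use an elementary fact. If $0<\beta<k-2$ and $b_n$ is of the order of a positive power of $n$, then
\begin{equation}\label{eq:weak}
\E\min(f^2,|f|^kb_n^{2-k})=O(b_n^{-\beta})\quad\Longleftrightarrow\quad f\in L^{2+\beta,\infty}.
\end{equation}
One direction is Markov's inequality, and the other follows by integrating the tail.

In case (1) we have $a=0$ and $\sigma\asymp n^{1-\alpha/2}$, and $K$ is a multiple of $T$ by a factor of order $\sqrt p$. Hence
\[
\Lambda\asymp\E\min(H,H^2/n)+\E\min(h^2,h^4/\sigma^2)+p^2 .
\]
By \eqref{eq:weak} with $k=4$, $\Lambda=O(n^{-r})$ is equivalent to the two tail conditions together with $r\le2\alpha$. Since $2r/(2-\alpha)<1$, \eqref{eq:weak} with $k=3$ then gives $\kappa=\tr K^3+O(n^{-r})$. Finally, $\tr K^3$ is of order $p^{3/2}$ unless $\tr T^3=0$.

In case (2) we have $\sigma\asymp n^{3/2-\alpha}$ and $\|K\|_{\rm op}=O(n^{-1/2})$. By Lemma \ref{lem:lip} we may replace $Y$ by $zh/\sigma$. Then $\Lambda_1+\Lambda_2$ (for $k=4$) and $\cL$ (for $k=3$) are of the order of
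\[
\E\min\Bigl(g^2,\frac{|g|^k}{n^{(k-2)/2}}\Bigr)
+n^{\alpha-1}\E\min\Bigl(H,\frac{H^{k/2}}{(n^2p)^{(k-2)/2}}\Bigr)
+n^{\alpha-1}\E\min\Bigl(h^2,\frac{|h|^k}{\sigma^{k-2}}\Bigr).
\]
If $r'=0$, the last two terms are $O(n^{-r})$, and the last two tail conditions hold automatically. So by \eqref{eq:weak}, for both values of $k$ the sum is $O(n^{-r})$ exactly under the stated conditions. They are necessary by the first claim and sufficient by Proposition \ref{prop:BE}.
\end{proof}

\appendix
\section{Appendix}

We use four standard inequalities. For a martingale with values in a Hilbert space and increments $d_i$, and for $q\ge2$, the Rosenthal--Burkholder inequality \cite{Pi} states that
\begin{equation}\label{eq:rosenthal}
\E\Bigl\|\sum_id_i\Bigr\|^q\le C(q)\Bigl(\E\Bigl(\sum_i\E[\|d_i\|^2\mid\text{past}]\Bigr)^{q/2}+\sum_i\E\|d_i\|^q\Bigr).
\end{equation}
Suppose that the increments are real and bounded by $b$ in absolute value, and that their conditional variances add up to at most $w$. Then Freedman's inequality \cite{Fr} gives, for $x>0$,
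\begin{equation}\label{eq:freedman}
\P\Bigl(\sum_id_i\ge x\Bigr)\le\Bigl(\frac{ew}{bx}\Bigr)^{x/b}.
\end{equation}
For a polynomial $P$ of degree at most $d$ in independent random signs and $q\ge2$, Bonami's inequality \cite[Theorem 9.21]{OD} reads
\begin{equation}\label{eq:bonami}
(\E|P|^q)^{1/q}\le(q-1)^{d/2}(\E P^2)^{1/2}.
\end{equation}
For a real random variable $V$ and $t_1>0$, Esseen's inequality \cite[Section XVI.3]{Fe} is
\begin{equation}\label{eq:esseen}
\sup_x|\P(V\le x)-\P(\cN\le x)|\le C\int_{-t_1}^{t_1}\frac{|\E e^{\ii tV}-e^{-t^2/2}|}{|t|}\,dt+\frac C{t_1}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:hoeff}]
Each vertex lies in $n-1$ pairs, $\E g(X_1)=0$, and $\E[Z_{12}h(x,X_2)]=pg(x)$. This gives \eqref{eq:W}. Distinct summands in \eqref{eq:W} are orthogonal, which yields $\V W$. Two summands $Z_{ij}h(X_i,X_j)$ have covariance $p\,\E h^2$, $p^2\E g^2$ or $0$, according to whether they share two vertices, one or none. This yields $\sigma^2$.
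\end{proof}

\begin{lem}\label{lem:moments}
Let $W$ be bounded and $q\ge2$. Then $\E_R|W^u|^q\le C(q)$ for all $R$ and $u$ as in Section 2. Moreover, for $i\notin J$ the variable $\Xi_J=n\E[(\sum_{j\in J}Y_{ij})^2\mid X_J]$ satisfies $\E\Xi_J^q\le C(q)$.
\end{lem}

\begin{proof}
We have $\Xi_J\le\|\sum_{j\in J}K(\cdot,X_j)\|^2+\sum_{j\in J}v(X_j)$. The vectors $K(\cdot,X_j)\in L^2(\nu)$ are independent and centered, $\|K(\cdot,X_j)\|^2\le v(X_j)\le1$, and $\sum_j\E v(X_j)\le4$. So the second claim follows from \eqref{eq:rosenthal}.

The same inequality, applied given $X_i$, shows that
\[
\E\Bigl[\Bigl|a(X_i)+\sum_{j\in J}Y_{ij}\Bigr|^q\,\Big|\,X_i\Bigr]\le C(q)s^2(X_i).
\]
This bounds the terms of $W^u$ that involve a vertex of $R$. The remaining terms are independent of $\cF_R$ and form a martingale with increments $a(X_i)+\sum_{j\in J_i}Y_{ij}$, where $J_i=\{j<i\}\setminus R$. The conditional variance of such an increment is at most $2(\|a\|^2+\Xi_{J_i})/n$. One more application of \eqref{eq:rosenthal} proves the first claim.
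\end{proof}

\begin{lem}\label{lem:lip}
On a bounded set of square integrable pairs $(a,Y)$, centered or not, the square roots of $\Lambda_1,\dots,\Lambda_4$ and $\cL$ are Lipschitz functions for the norm $\|a\|+\|Y\|$.
\end{lem}

\begin{proof}
The maps $(a,Y)\mapsto s$ and $Y\mapsto K$ are $1$-Lipschitz between the respective $L^2$ spaces, and the functions $\min(|x|,x^2)$ and $\min(|x|,|x|^{3/2})$ are Lipschitz. Finally, $\Lambda_3^{1/2}=\|K_2\|$ and $\Lambda_4^{1/2}=\|Ka\|$ are norms of bounded bilinear expressions.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trunc}]
Write $\lambda=\lambda_M$. We have $\nu(G^c)\le\lambda/M^2\le1$ and $\int_{G^c}s\le\lambda/M$, and hence $|\int\hat a|\le\lambda/M$. By \eqref{eq:W}, $w(x):=\int\hat Y(x,y)\,dy=w_1(x)+w_2(x)$, where
\[
w_1(x)=-\1_G(x)\int_{G^c}Y\,dy,\qquad w_2(x)=-\1_G(x)\int_GY\1_{\{|Y|>100M\}}\,dy .
\]
Also by \eqref{eq:W}, $\int w_1=\iint_{G^c\times G^c}Y$. The inequalities of Cauchy--Schwarz, Minkowski and Markov give
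\begin{equation}\label{eq:w}
\begin{gathered}
|w_1|\le M,\qquad \|w_1\|\le\frac\lambda M,\qquad \Bigl|\int w_1\Bigr|\le\frac\lambda M,\\
|w_2|\le\frac M{100},\qquad \int|w_2|\le\frac\lambda{100M}.
\end{gathered}
\end{equation}
Since $\|\hat a\|\le1$ and $|\hat a|\le M$, it follows that
\begin{equation}\label{eq:w2}
\|w\|^2\le\frac{2\lambda^2}{M^2}+\frac{2\lambda}{10^4},\qquad
|\langle\hat a,w\rangle|\le\frac\lambda M+\frac\lambda{100}.
\end{equation}

In the Hoeffding decomposition of $\hat W_M$, the constant is $m=\int\hat a+\frac{n-1}{2n}\int w$, so $|m|\le2\lambda/M$. The function $\bar a$ is the centered version of $\hat a+\frac{n-1}nw$, and
\[
\bar Y(x,y)=\hat Y(x,y)-\frac{w(x)+w(y)}n+\frac1{n^2}\int w .
\]
Both centerings are orthogonal projections, and they leave $a$ and $Y$ fixed. Moreover $\|a-\hat a\|^2\le\lambda$ and $\|Y-\hat Y\|^2\le2\lambda$. With \eqref{eq:w} and \eqref{eq:w2} this proves (1). Then (2) follows from Lemma \ref{lem:lip}.

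Next,
\[
1-\|\hat a\|^2-\frac{n-1}{2n}\|\hat Y\|^2=\int_{G^c}a^2+\frac{n-1}{2n}\|Y-\hat Y\|^2\in\Bigl[\frac\lambda3,\,2\lambda\Bigr],
\]
and the two projections lower the squared norms by at most $C\lambda$. By \eqref{eq:w2}, $|\V\bar W-1|\le C_M\lambda$. For $M\ge100$, using $\lambda\le3$, we also get
\[
1-\E\hat W_M^2\ge\frac\lambda3-m^2-2|\langle\hat a,w\rangle|-\|w\|^2\ge\frac\lambda4,
\]
which is (4).

It remains to compare $\kappa$ with $\bar\kappa^0$. By (1) and (2), $|\bar\kappa^0-\bar\kappa|\le C_M\bar\Lambda\le C_M\Lambda$. As functions of $(a,\sqrt v)$ and of $Y$, the two integrands in \eqref{eq:kappa} have gradients bounded by $C\min(s,s^2)$ and $C\min(|Y|,Y^2)$. So their integrals change by at most $C(\Lambda+\lambda)^{1/2}\lambda^{1/2}$. The same bound holds for
\begin{align*}
\tr\bar K^3-\tr K^3&=3\tr\bigl(K^2(\bar K-K)\bigr)+O(\lambda),\\
\langle\bar a,K\bar a\rangle-\langle a,Ka\rangle&=2\langle Ka,\bar a-a\rangle+O(\lambda).
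\end{align*}
Finally, as $\bar a$ is centered,
\[
|\langle\bar a,(K-\bar K)\bar a\rangle|=\Bigl|\iint\bar a(x)\bar a(y)(Y-\hat Y)\Bigr|
\le CM\|\bar a\|\int_{G^c}s+CM\lambda\le C_M\lambda .
\]
Since $\lambda\le C_M\Lambda$, this proves (3).
\end{proof}

\end{document}
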